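\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\all}{\mathcal N}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbb F}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Maximin Secure Shapley Allocation for Monotone Games\\ in Three Rounds against Unlimited Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study protocols that divide the value of a monotone $n$-player coalitional game so that an honest player gets at least $1-\epsilon$ times its Shapley value with probability $1-\delta$, even if a rushing adversary controls everybody else. Assuming broadcast and ideal commitments, Chan, Kuang and Xue achieved this with $O(\frac{\Gamma}{\epsilon^2}\ln\frac{\Gamma}{\epsilon\delta}+\frac{C\Gamma}{\epsilon})$ sampled permutations and a proportional number of rounds. Here $\Gamma$ is a known bound on the ratio of a player's largest marginal contribution to its Shapley value, and the adversary may violate the protocol at most $C$ times.

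In the same model, we give a three-round protocol that tolerates any number of violations. It evaluates as many marginal contributions as there are in $O(\frac{\min\{\Gamma,n\}}{\epsilon^2}\ln\frac2\delta)$ permutations. For large $n$, $\Gamma\ge16$ and $2^{-n/20}\le\delta\le\epsilon\le\frac1{40}$, we prove a matching lower bound for all rules that see only the values of independently sampled marginal contributions, even with trusted randomness. We also give a three-round protocol that uses no cryptography, in which each player does the evaluation work of $O(\frac{\min\{\Gamma,n\}}{\epsilon^2}\ln\frac{n}{\epsilon\delta})$ permutations.
\end{abstract}

\section{Introduction}

In a coalitional game, every subset $S$ of a set $\all$ of $n$ players can earn an amount $v(S)$, and the players have to agree on how to share $v(\all)$. The \emph{Shapley value}~\cite{shapley} pays each player its expected marginal contribution when the players arrive in a uniformly random order. It is usually estimated by averaging over random permutations, which are called \emph{P-samples}.

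Players who distrust each other have to produce these permutations jointly. They can commit to random strings and then open them~\cite{blum,zlotkin}, but a \emph{rushing} adversary sees the outcome first and can refuse to open when it dislikes the result. Such a refusal is called a \emph{violation}. A protocol is \emph{$(\epsilon,\delta)$-maximin secure} if an honest player still receives at least $1-\epsilon$ times its Shapley value with probability $1-\delta$, when the adversary controls all other players.

Chan, Kuang and Xue~\cite{ckx} obtained this guarantee for monotone games by giving the adversary a finite \emph{violation budget} $C$. Their main result~\cite[Theorem 1.2]{ckx} is that, even if $C$ is unknown,
\begin{equation}\label{eq:old}
O\Big(\frac{\Gamma}{\epsilon^2}\ln\frac{\Gamma}{\epsilon\delta}+\frac{C\Gamma}{\epsilon}\Big)
\end{equation}
P-samples suffice, with a constant number of rounds for each. The \emph{max-to-mean ratio} $\Gamma$ is at most $n$ in supermodular games, but it can be exponential in $n$ in general. An adversary with no budget limit can keep their protocol running forever. They also showed that the term $\frac{C\Gamma}{\epsilon}$ is necessary for certain ways of generating permutations.

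In this paper, we remove the budget, replace $\Gamma$ by $\min\{\Gamma,n\}$, remove $\Gamma/\epsilon$ from the logarithm, and reduce the number of rounds to three.

\subsection{Our Contributions}

\head{Adversarial Model.} We keep the model of~\cite{ckx}: the game is monotone, players communicate by synchronous broadcast, commitments are ideal, and a rushing adversary controls up to $n-1$ players. We let $\Gamma$ be any publicly known upper bound on the max-to-mean ratio, with $\Gamma=\infty$ if none is known, and write
\[
\Lambda:=\min\{\Gamma,n\}.
\]

\head{P-Samples vs.\ Evaluations.} A P-sample requires the evaluation of $n$ marginal contributions. Our main protocol evaluates marginal contributions one at a time, each in its own permutation. We therefore define \emph{cost} as the number of evaluations divided by $n$. A P-sample has cost $1$, and one unit of cost takes at most $2n$ calls to $v$.

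As a warmup, we show that~\eqref{eq:old} can be improved using only ordinary P-samples and standard tools.

\begin{theorem}[Ordinary P-Samples (Informal)]\label{thm:i-warm}
Let the budget $C\le\infty$ be unknown, and let $V=\min\{C,n-1\}$. With ideal commitments, $(\epsilon,\delta)$-maximin security for monotone games can be achieved in $2V+2$ rounds by evaluating $O(\frac{\Lambda}{\epsilon^2}\ln\frac{V+2}{\delta})$ P-samples.
\end{theorem}

In our main result, violations affect neither the cost bound nor the number of rounds.

\begin{theorem}[Unlimited Budget (Informal)]\label{thm:i-main}
For all $0<\epsilon,\delta<1$, there is a three-round protocol with ideal commitments that is $(\epsilon,\delta)$-maximin secure for monotone games against any number of violations. In every execution, its cost is
\[
O\Big(\frac{\min\{\Gamma,n\}}{\epsilon^2}\ln\frac2\delta\Big).
\]
In a variant that needs no bound $\Gamma$, the cost to each player, including the computation of the entire allocation, is $O(\frac1{\epsilon^2}\ln\frac2\delta)$.
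\end{theorem}

For comparison with the last statement, a player who computes the allocation of~\cite{ckx} from the transcript bears the whole cost~\eqref{eq:old}.

\medskip\noindent\emph{Technical Challenges.} Without an honest majority, a constant number of rounds cannot produce even one coin with vanishing bias~\cite{cleve}. Our protocol has to work with biased samples.
\begin{itemize}
\item \textbf{Protecting the honest estimate.} Every player gets its own samples, and it opens its share of their randomness last. The other players must decide whether to abort before they know anything about those samples.
\item \textbf{Bounding the other estimates.} By choosing who aborts, the adversary can choose among $2^{n-1}$ versions of its own samples, and can inflate an individual estimate considerably. The honest player, however, is affected only by the \emph{sum} of the estimates. We design the estimates so that this sum deviates with probability $O(\delta2^{-n})$, which pays for a union bound over all versions.
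\item \textbf{Unequal Shapley values.} Such strong concentration requires more samples for players with large Shapley values, and these players are not known in advance. We compare samples with increasing thresholds and stop sampling a player when its successes become rare.
\end{itemize}

Commitments can be dropped as well, if every player does some work of its own.

\begin{theorem}[No Cryptography (Informal)]\label{thm:i-plain}
There is a three-round broadcast protocol without commitments with the following guarantee for monotone games. If at least one player is honest, then with probability $1-\delta$ all players simultaneously receive at least $1-\epsilon$ times their Shapley values, even against an unbounded rushing adversary. The cost to each player is $O(\frac{\Lambda}{\epsilon^2}\ln\frac{n}{\epsilon\delta})$.
\end{theorem}

\head{Lower Bounds.} Call a rule \emph{reward-based} if it learns about the game only from the values of marginal contributions in independent uniform permutations (Definition~\ref{def:rule}).

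\begin{theorem}[Lower Bounds (Informal)]\label{thm:i-lb}
Let $n$ be large and $2^{-n/20}\le\delta\le\epsilon\le\frac1{40}$.
\begin{enumerate}
\item For $\Gamma\ge16$, every reward-based rule with the $(\epsilon,\delta)$ guarantee has worst-case cost $\Omega(\frac\Lambda{\epsilon^2}\ln\frac1\delta)$, even with no adversary.
\item In every protocol that is $(\epsilon,\delta)$-maximin secure for all monotone games against unlimited violations, some player needs $\Omega\big(\frac{n\ln(1/\delta)}{\epsilon\ln(n/\epsilon)}\big)$ calls to $v$ in the worst case to take part and compute the allocation.
\end{enumerate}
\end{theorem}

The first bound matches Theorem~\ref{thm:i-main}. The second is within a factor $O(\frac1\epsilon\ln\frac n\epsilon)$ of its per-player variant.

\subsection{Related Work}

Maximin security is due to Chung et al.~\cite{chung}. Zlotkin and Rosenschein~\cite{zlotkin} proposed the joint generation of a permutation for computing Shapley payments. To our knowledge, the bounds of Chan et al.~\cite{ckx} are the best published ones against a rushing adversary. Their lower bound concerns particular permutation generators, so it does not conflict with our results.

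With trusted randomness, Liben-Nowell et al.~\cite{liben} gave a multiplicative approximation for supermodular games. Ushioda et al.~\cite{ushioda} showed that $O((n+\ln\frac1\delta)/\epsilon^2)$ permutations give total variation error $\epsilon$ in weighted majority games. Two-sided multiplicative approximation is NP-hard for these games~\cite{elkind}. Maximin security is one-sided, and we can cap $\Gamma$ at $n$ by sharing a small part of $v(\all)$ equally. Mixtures of this kind are known as egalitarian Shapley values~\cite{joosten}. As a consequence, our protocols pay a positive amount to players whose Shapley value is zero, which those of~\cite{ckx} do not.

Fair coin tossing offers a generic way to remove $C$ from the number of samples. The majority protocol of Awerbuch et al.~\cite{awerbuch} has bias $O(n/\sqrt r)$ in $r$ rounds, so it can supply all the random bits in a number of rounds polynomial in $n$, $1/\delta$ and the number of bits. Our warmup uses another standard device, which is to restart after removing identified cheaters (see~\cite{ioz}).

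The early stopping in our main protocol is in the spirit of sequential Monte Carlo estimation~\cite{dagum}. In its per-player variant, a player proves that a quantity is large by exhibiting witnesses, as in the work of Goldwasser and Sipser~\cite{gs}.

Random selection without cryptography or an honest majority was studied by Gradwohl et al.~\cite{gvz}. Theorem~\ref{thm:i-plain} uses only two-party selection, through the random shifts of Lautemann~\cite{lautemann} and of Sanghvi and Vadhan~\cite{sv}. Deciding between competing claims, one of which is honest, is the subject of symmetric alternation~\cite{rs}, refereed delegation~\cite{crr} and refereed learning~\cite{clw}. Our first lower bound uses the change-of-measure method familiar from bandit problems~\cite{mt}.

\section{Preliminaries}

\subsection{Coalitional Game}

Throughout, $n\ge2$, $0<\epsilon,\delta<1$, and $v:2^\all\to\mathbb R_+$ is monotone with $v(\emptyset)=0$. The case $v(\all)=0$ is trivial, so we scale to $v(\all)=1$. An \emph{allocation} is a non-negative vector indexed by $\all$ whose entries sum to $1$.

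Let $P_i(\sigma)$ be the set of players that precede $i$ in a permutation $\sigma$. The \emph{reward} of $i$ in $\sigma$ is its marginal contribution
\[
Y_i(\sigma):=v(P_i(\sigma)\cup\{i\})-v(P_i(\sigma))\in[0,1].
\]
The vector $Y(\sigma)$ is an allocation. The Shapley value is $\phi_i:=\E[Y_i(\sigma)]$ for uniform $\sigma$.

\head{Max-to-Mean Ratio.} Let $U_i:=\max_\sigma Y_i(\sigma)$. The max-to-mean ratio is $\max_iU_i/\phi_i$, where $0/0=1$. Recall that $\Gamma\in[1,\infty]$ is a known upper bound on it, and that $\Lambda=\min\{\Gamma,n\}$.

\subsection{Distributed and Security Model}

\head{Communication and Cost.} Players have private coins and oracle access to $v$. They broadcast messages in synchronous rounds. The output is computed from the transcript by a public deterministic procedure, the \emph{evaluator}, which also has oracle access to $v$ and which anyone can run. An \emph{evaluation} is the computation of one number $Y_i(\sigma)$, and it has cost $\frac1n$.

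\head{Adversary.} We fix an honest player $i^*$ and let the adversary control all others. This covers executions with several honest players, since the adversary can imitate them. In every round, the adversary sees the message of $i^*$ before sending its own. Its computation is unrestricted, and in upper bounds we fix its coins.

\head{Ideal Commitments.} A commitment reveals nothing about its content and can be opened only to that content. The contents committed by the adversary are independent of the unopened contents committed by $i^*$. A missing or malformed commitment or opening is a violation, and everybody sees who caused it.

\begin{definition}[Maximin Security~\cite{ckx}]
A protocol is $(\epsilon,\delta)$-maximin secure if, against every admissible adversary, it always outputs an allocation $x$, and $\Pr[x_{i^*}\ge(1-\epsilon)\phi_{i^*}]\ge1-\delta$ for each honest player $i^*$.
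\end{definition}

\subsection{Measure Concentration}

Put $\psi_i:=\phi_i+\frac1n$. A number $y$ is \emph{$\eta$-accurate for $i$} if $|y-\phi_i|\le\eta\psi_i$.

\begin{lemma}[Accuracy of an Average]\label{lem:acc}
For $0<\eta\le1$, the average of $Y_i$ over $R$ independent uniform permutations fails to be $\eta$-accurate for $i$ with probability at most $2\exp(-\frac{\eta^2R}{3\Lambda})$.
\end{lemma}

\begin{proof}
We have $U_i\le1\le n\psi_i$, and $U_i\le\Gamma\psi_i$. Hence $U_i\le\Lambda\psi_i$, and the variance of $Y_i$ is at most $U_i\phi_i\le\Lambda\psi_i^2$. Bernstein's inequality bounds the probability by $2\exp\big(-R\eta^2\psi_i^2/(2\Lambda\psi_i^2+\frac23\eta\Lambda\psi_i^2)\big)$.
\end{proof}

\begin{fact}[Bellare and Rompel~\cite{br}]\label{fact:br}
Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent random variables in $[0,1]$, with $\E[X]=\nu$. For all $a>0$,
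\[
\Pr[|X-\nu|\ge a]\le8\Big(\frac{k\nu+k^2}{a^2}\Big)^{k/2}.
\]
\end{fact}

For $0<\eta\le1$ we have $(\eta\nu+2k/\eta)^2\ge4(k\nu+k^2)$, and therefore
\begin{equation}\label{eq:br}
\Pr[|X-\nu|\ge\eta\nu+2k/\eta]\le8\cdot2^{-k}.
\end{equation}
We also use that a uniformly random polynomial of degree less than $k$ over a finite field takes $k$-wise independent uniform values at distinct points.

\section{A Distributed Protocol Based on Lottery Tickets}\label{sec:protocol}

\head{High Level Approach.} Each player $i$ holds $m$ random tickets, of which about $m\phi_i$ are expected to win. Each player's number of wins is increased by a bonus $B$, and the payments are proportional to the resulting scores.

\head{Parameters.} Set
\[
\eta=\frac\epsilon4,\qquad
\ell=2\Big\lceil\frac12\log_2\frac{32}\delta\Big\rceil,\qquad
k=\ell+2\Big\lfloor\frac n2\Big\rfloor,\qquad
B=\frac{2\ell}\eta+2,\qquad
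m=\Big\lceil\frac{nB}\eta\Big\rceil.
\]
Then $m=O(\frac n{\epsilon^2}\ln\frac2\delta)$. The integers $\ell\ge6$ and $k$ are even, and $\ell+n-1\le k\le n\ell$. Consequently,
\begin{equation}\label{eq:par}
32\cdot2^{-\ell}\le\delta,\qquad 2k/\eta\le nB\le\eta m,\qquad m\ge32n\ell.
\end{equation}

\head{Tickets.} Let $\F$ be the field whose size $q$ is the least power of two with $q\ge m\cdot n!$. Fix a public decoding under which each permutation is represented by $\lfloor q/n!\rfloor$ elements of $\F$. The remaining elements, a fraction less than $\frac1m$, are \emph{blank}.

For $t\in[m]$, ticket $t$ of player $i$ is an element $\omega_{i,t}\in\F$. It \emph{wins} if it represents a permutation $\sigma$ with $Y_i(\sigma)\ge t/m$. Checking a ticket takes at most one evaluation.

\head{Scanning.} If $\Gamma<n$, the \emph{checkpoints} are the numbers $t_r=2^r\lceil64\Gamma\ell\rceil$ for $r\ge0$. Otherwise there are no checkpoints. A \emph{scan} of player $i$ checks its tickets in the order $t=1,\dots,m$. It stops early after a checkpoint $t_r$ if it has found fewer than $t_r/(4\Gamma)$ wins so far.

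\begin{algo}[$\mathsf{Lottery}$]\label{alg:main}
Fix distinct points $\alpha_{i,t}\in\F$ for $i\in\all$ and $t\in[m]$.
\begin{description}
\item[Round 1.] Each player $j$ samples independent uniform polynomials $f_j$ and $g_j$ over $\F$, of degrees less than $k$ and $\ell$ respectively. It commits to them separately.
\item[Round 2.] Each player $j$ opens $f_j$. Let $A$ be the set of players that do so correctly.
\item[Round 3.] Each player $i\in A$ opens $g_i$. Let $A'\subseteq A$ be the set of players that do so correctly.
\item[Evaluator.] For each $i\in A'$ in turn, scan the tickets
\[
\omega_{i,t}=g_i(\alpha_{i,t})+\sum_{j\in A}f_j(\alpha_{i,t}),
\]
and let $w_i$ be the number of wins found. Set $w_i=0$ for $i\notin A'$. If the total number of wins found ever exceeds $2m$, halt at once and output the equal split. Otherwise output
\[
x_i=\frac{w_i+B}{\sum_{j\in\all}(w_j+B)}.
\]
\end{description}
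\end{algo}

The sum that defines a ticket runs over $A$, so an abort in Round~3 does not change anybody's tickets. We first analyze tickets that have not been biased.

\begin{lemma}[Expected Number of Wins]\label{lem:mean}
Suppose that each ticket of player $i$ is uniform in $\F$. Let $\nu_i(t)$ be the expected number of wins among its first $t$ tickets. Then:
\begin{enumerate}
\item $m\phi_i-2\le\nu_i(m)\le m\phi_i$;
\item $\nu_i(t)\ge t/\Gamma-2$ for $1\le t\le mU_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\ge1-\frac1m$ be the probability that a ticket is not blank. Then
\[
\nu_i(t)=p\sum_{s=1}^t\Pr[mY_i\ge s]=p\cdot\E[\min\{\lfloor mY_i\rfloor,t\}].
\]
Compared with $\E[\min\{mY_i,t\}]$, the floor loses at most $1$ and the factor $p$ loses at most $t/m\le1$. For $t=m$, we have $\min\{mY_i,t\}=mY_i$, which gives the first claim. For $t\le mU_i$, we have $\min\{mY_i,t\}\ge tY_i/U_i$, whose expectation is at least $t/\Gamma$.
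\end{proof}

\begin{lemma}[Score from Unbiased Tickets]\label{lem:score}
Suppose that the tickets of player $i$ are uniform and $\ell$-wise independent. With probability at least $1-24\cdot2^{-\ell}$, the number $w$ of wins found by its scan satisfies $w+B\ge(1-\eta)m\phi_i$.
\end{lemma}

\begin{proof}
Let $W$ count the wins among all $m$ tickets. By~\eqref{eq:br} and Lemma~\ref{lem:mean}, except with probability $8\cdot2^{-\ell}$,
\[
W\ge(1-\eta)(m\phi_i-2)-2\ell/\eta\ge(1-\eta)m\phi_i-B.
\]

No ticket with $t>mU_i$ can win. Hence $w=W$ unless the scan stops at a checkpoint $t_r\le mU_i$. For such a checkpoint, Lemma~\ref{lem:mean} gives
\[
\nu:=\nu_i(t_r)\ge\frac{t_r}\Gamma-2\ge\frac{t_r}{2\Gamma}\ge2^{r+5}\ell.
\]
Stopping there requires fewer than $\nu/2$ wins among the first $t_r$ tickets. By Fact~\ref{fact:br}, this has probability at most
\[
8(8\ell/\nu)^{\ell/2}\le8\cdot2^{-\ell}\cdot2^{-r\ell/2}.
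\]
The sum of these bounds over $r\ge0$ is at most $16\cdot2^{-\ell}$.
\end{proof}

\section{Sampling Complexity of High Probability Maximin Security}

\subsection{Warmup: Restarting a Batch of P-Samples}

Before analyzing Algorithm~\ref{alg:main}, we prove Theorem~\ref{thm:i-warm}. Initially all players are active. In attempt $a=1,2,\dots$, each active player commits to
\[
R_a=\Big\lceil\frac{12\Lambda}{\epsilon^2}\ln\frac{2a(a+1)}\delta\Big\rceil
\]
independent uniform permutations of $\all$, and opens them in the next round. If there is a violation, the violators become inactive and the attempt is abandoned without any evaluation. Otherwise, composing the players' lists entry by entry gives $R_a$ P-samples. If $y$ is their average reward vector, the output is $x_i=(1-\frac\epsilon2)y_i+\frac\epsilon{2n}$.

\begin{theorem}[Ordinary P-Samples]
This protocol is $(\epsilon,\delta)$-maximin secure for every budget $C\le\infty$. With $V=\min\{C,n-1\}$, it takes at most $2V+2$ rounds and evaluates at most $R_{V+1}$ P-samples.
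\end{theorem}

\begin{proof}
Each abandoned attempt uses a violation and removes a player other than $i^*$, so there are at most $V+1$ attempts.

Condition on the history before attempt $a$. The commitments of this attempt determine $R_a$ compositions, whether or not they are opened (read invalid commitments as the identity). The contribution of $i^*$ makes these independent and uniform. By Lemma~\ref{lem:acc}, the average reward of $i^*$ in them fails to be $\frac\epsilon2$-accurate with probability at most $\frac\delta{a(a+1)}$. These probabilities sum to at most $\delta$. If no such failure occurs, then $y_{i^*}\ge(1-\frac\epsilon2)\phi_{i^*}-\frac\epsilon{2n}$, and so $x_{i^*}\ge(1-\frac\epsilon2)^2\phi_{i^*}\ge(1-\epsilon)\phi_{i^*}$.
\end{proof}

\subsection{Unlimited Violation Budget in Three Rounds}

\begin{theorem}[Unlimited Violation Budget]\label{thm:main}
With ideal commitments, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-maximin secure against any number of violations, for every monotone game with max-to-mean ratio at most $\Gamma$. Each player commits to $k+\ell=O(n+\ln\frac1\delta)$ field elements and needs no oracle calls to produce its messages. The evaluator always makes at most $20\Lambda m$ evaluations, so the cost is $O(\frac\Lambda{\epsilon^2}\ln\frac2\delta)$.
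\end{theorem}

\begin{proof}
Condition on the polynomials $f_j,g_j$ committed by the players $j\ne i^*$, reading invalid commitments as zero. The polynomials $f_{i^*}$ and $g_{i^*}$ remain independent and uniform.

\head{The Score of the Honest Player.} The adversary learns nothing about $g_{i^*}$ before Round~3. Condition on $f_{i^*}$, which determines $A$. The tickets of $i^*$ are then fixed shifts of the values of $g_{i^*}$ at distinct points, so they are uniform and $\ell$-wise independent. Let $w$ be the result of an uninterrupted scan of these tickets. By Lemma~\ref{lem:score}, except with probability $24\cdot2^{-\ell}$,
\begin{equation}\label{eq:own}
w+B\ge(1-\eta)m\phi_{i^*}.
\end{equation}

\head{The Total Score.} For each fixed $S\subseteq\all$ containing $i^*$, let $Z_S$ count the wins among the $nm$ hypothetical tickets
\[
\omega^S_{i,t}=g_i(\alpha_{i,t})+\sum_{j\in S}f_j(\alpha_{i,t}),\qquad i\in\all,\ t\in[m].
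\]
This time, condition on $g_{i^*}$. The tickets are fixed shifts of the values of $f_{i^*}$ at distinct points, so they are uniform and $k$-wise independent. Lemma~\ref{lem:mean} bounds the mean of $Z_S$ by $m\sum_i\phi_i=m$. By~\eqref{eq:br} and~\eqref{eq:par},
\[
\Pr[Z_S\ge(1+2\eta)m]\le8\cdot2^{-k}.
\]
There are $2^{n-1}$ sets $S$, and $k\ge\ell+n-1$. Hence, except with probability $8\cdot2^{-\ell}$,
\begin{equation}\label{eq:total}
Z_S<(1+2\eta)m\qquad\text{for all }S\ni i^*.
\end{equation}
In particular, this bound holds for $S=A$, however the adversary chooses $A$.

\head{Combining the Two Events.} Both~\eqref{eq:own} and~\eqref{eq:total} hold with probability at least $1-32\cdot2^{-\ell}\ge1-\delta$. In that case, the evaluator finds at most $Z_A<2m$ wins, whatever $A'$ is. It therefore does not halt early, and $w_{i^*}=w$. Since $nB\le\eta m$,
\[
x_{i^*}\ge\frac{(1-\eta)m\phi_{i^*}}{(1+2\eta)m+nB}\ge\frac{1-\eta}{1+3\eta}\,\phi_{i^*}\ge(1-4\eta)\phi_{i^*}=(1-\epsilon)\phi_{i^*}.
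\]

\head{Counting Evaluations.} If $\Gamma\ge n$, there are only $nm=\Lambda m$ tickets. Suppose $\Gamma<n$, and consider a scan, possibly interrupted, that has checked $\tau$ tickets and found $u$ wins. If $\tau>t_0$, choose $r$ with $t_r<\tau\le2t_r$. The scan passed checkpoint $t_r$, so $u\ge t_r/(4\Gamma)\ge\tau/(8\Gamma)$. Thus $\tau\le t_0+8\Gamma u$ in all cases. The evaluator never finds more than $2m+1$ wins. By~\eqref{eq:par}, the number of evaluations is at most
\[
nt_0+8\Gamma(2m+1)\le65\Gamma n\ell+17\Gamma m\le20\Gamma m.\qedhere
\]
\end{proof}

\subsection{Cost per Player}

A player knows its own tickets after Round~2, so it can find its wins by itself. Modify Algorithm~\ref{alg:main} as follows, taking $\Gamma=\infty$.

In Round~3, each player also broadcasts the set of indices of its winning tickets. A malformed set is read as empty. For each $i\in A'$, the evaluator checks the listed tickets in order until one loses or the list ends, and $w_i$ is the number of wins confirmed. The halting rule and the output formula are unchanged.

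\begin{corollary}[Per-Player Cost Independent of $\Gamma$]\label{cor:local}
The modified protocol is $(\epsilon,\delta)$-maximin secure for all monotone games against any number of violations. An honest player that also runs the evaluator makes at most $4m$ evaluations, at cost $O(\frac1{\epsilon^2}\ln\frac2\delta)$.
\end{corollary}

\begin{proof}
The security proof of Theorem~\ref{thm:main} uses two properties of the evaluator: it finds at most $Z_A$ wins, and it credits $i^*$ with the result of its scan unless it halts early. Both still hold. A player checks its own $m$ tickets. The evaluator checks at most $2m+1$ winning tickets and at most $n$ losing ones. The total is at most $3m+n+1\le4m$.
\end{proof}

\section{Maximin Security without Commitments}

We now prove Theorem~\ref{thm:i-plain}. Each player announces its own estimate of the Shapley vector. A disagreement between two players is settled with a seed selected by those two alone, which is reliable if either of them is honest. The parameters below are local to this section.

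\head{Parameters.} Let $\eta=\epsilon/10$ and $\rho=\frac{1+\eta}{1-\eta}$. For a positive integer $R$, define
\[
D=1+\lceil R\log_2n!\rceil,\qquad K=\Big\lceil\frac{4nD}\delta\Big\rceil,\qquad\beta=4n\exp\Big(-\frac{\eta^2R}{3\Lambda}\Big).
\]
Choose the least $R$ with $nK\beta\le\delta/4$. Since $K=O(n^3R/\delta)$ and $\Lambda\le n$, we have $R=O(\frac\Lambda{\epsilon^2}\ln\frac n{\epsilon\delta})$.

Let $\F$ be the field of size $2^{D-1}$. The choice of $R$ implies $K\le e^{R/3}\le|\F|$, so we can fix a set $\mathcal K\subseteq\F$ of size $K$.

\head{Seeds.} Since $(n!)^R\le|\F|<2(n!)^R$, we can fix a map from $\F$ to $R$-tuples of permutations under which each tuple has at most two preimages. An element of $\F$ is a \emph{bad seed} if, for some player $i$, the average of $Y_i$ over its tuple is not $\eta$-accurate. By Lemma~\ref{lem:acc}, the fraction of bad seeds is at most $\beta$.

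Two numbers $y,y'\ge0$ are \emph{$c$-close} if the ratio of $y+\frac1n$ to $y'+\frac1n$ lies in $[1/c,c]$. Two $\eta$-accurate estimates for the same player are $\rho$-close.

\begin{algo}[$\mathsf{Dispute}$]\label{alg:plain}
Missing or malformed messages are replaced by fixed well-formed ones.
\begin{description}
\item[Round 1.] Each player $j$ broadcasts an allocation $y^j$, the average reward vector of $R$ P-samples of its own. It also broadcasts a uniform polynomial $h_j$ over $\F$ of degree less than $D$.
\item[Round 2.] Each player $j$ broadcasts a fresh uniform $u_j\in\F$.
\item[Round 3.] Each player $j$ broadcasts a fresh uniform $\kappa_j\in\mathcal K$.
\item[Evaluator.] Initially all players are live. While there are live players $a<b$ and a coordinate $i$ such that $y^a_i$ and $y^b_i$ are not $\rho^2$-close, take the first such triple and do the following.
\begin{itemize}
\item Compute the average $z$ of $Y_i$ over the tuple of the seed $h_a(\kappa_a)+u_b$.
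\item If $y^a_i$ is $\rho$-close to $z$, remove $b$. Otherwise remove $a$.
\end{itemize}
Finally, let $j$ be the first live player, and output $x_i=(y^j_i+5\eta/n)/(1+5\eta)$ for all $i\in\all$.
\end{description}
\end{algo}

\begin{theorem}[No Cryptography]
Let the game be monotone with max-to-mean ratio at most $\Gamma$, and let at least one player be honest. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:plain} satisfies $x_i\ge(1-\epsilon)\phi_i$ for all $i\in\all$. An honest player that also runs the evaluator incurs cost at most $2R$.
\end{theorem}

\begin{proof}
A player's own estimate has cost $R$. There are at most $n-1$ disputes, and each takes $R$ evaluations. This proves the cost bound.

\head{Bad Events.} We exclude four events, each of probability at most $\delta/4$.
\begin{enumerate}
\item Some coordinate of $y^{i^*}$ is not $\eta$-accurate. This has probability at most $\beta$.
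\item The seed $h_a(\kappa)+u_{i^*}$ is bad for some $a<i^*$ and some $\kappa\in\mathcal K$. All polynomials are fixed before $u_{i^*}$ is drawn, so this has probability at most $nK\beta$.
\item For some $u\in\F$, at least $D$ indices $\kappa\in\mathcal K$ make $h_{i^*}(\kappa)+u$ bad. By $D$-wise independence, this has probability at most $2^{D-1}(K\beta)^D\le K\beta$, because $K\beta\le\frac12$.
\item The third event does not occur, but $h_{i^*}(\kappa_{i^*})+u_b$ is bad for some $b>i^*$. All shifts are fixed before $\kappa_{i^*}$ is drawn, so this has probability at most $nD/K$.
\end{enumerate}

\head{The Honest Player Survives.} Suppose that none of these events occurs. Then no dispute involving $i^*$ uses a bad seed, so its value $z$ is $\rho$-close to $y^{i^*}_i$. The opponent's value cannot also be $\rho$-close to $z$, since the two values would then be $\rho^2$-close. Hence the opponent is removed, whether $i^*=a$ or $i^*=b$.

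It follows that the final vector $y^j$ is $\rho^2$-close to $y^{i^*}$ in every coordinate. For every $i$,
\[
y^j_i+\frac1n\ge\rho^{-2}(1-\eta)\psi_i\ge(1-5\eta)\Big(\phi_i+\frac1n\Big).
\]
Thus $y^j_i+5\eta/n\ge(1-5\eta)\phi_i$, and $x_i\ge(1-10\eta)\phi_i=(1-\epsilon)\phi_i$.
\end{proof}

\section{Lower Bounds}

\head{Parameter Range.} Throughout this section, $n$ exceeds a sufficiently large absolute constant, and
\begin{equation}\label{eq:range}
2^{-n/20}\le\delta\le\epsilon\le\tfrac1{40}.
\end{equation}
Both proofs start from a game in which all Shapley values are about $\frac1n$, and raise one of them to at least $\frac{1+19\epsilon}n$ in a way that is hard to notice. Since $(1-\epsilon)(1+19\epsilon)\ge1+14\epsilon$, that player $i$ is then underpaid on the event
\[
\mathcal E_i:=\Big\{x_i<\frac{1+14\epsilon}n\Big\}.
\]

\begin{lemma}[Few Players Can Be Overpaid]\label{lem:over}
Suppose that a random allocation $x$ satisfies $\Pr[x_j<\frac{1-2\epsilon}n]\le2\epsilon$ for every $j$. Then at least $n/2$ players $i$ satisfy $\Pr[\mathcal E_i]\ge\frac12$.
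\end{lemma}

\begin{proof}
Let $u_j=nx_j-(1-2\epsilon)$. These numbers sum to $2\epsilon n$. Each is at least $-1$ and is negative with probability at most $2\epsilon$. Hence $\sum_j\E[\max\{u_j,0\}]\le4\epsilon n$. Markov's inequality gives $\sum_j\Pr[u_j\ge16\epsilon]\le n/4$, so at most $n/2$ of these probabilities exceed $\frac12$.
\end{proof}

\subsection{A Matching Lower Bound for Reward-Based Rules}

\begin{definition}[Reward-Based Rule]\label{def:rule}
A reward-based rule is a randomized algorithm that adaptively makes requests and then outputs an allocation. Each request is answered using a fresh uniform permutation $\sigma$, which is not shown to the rule. A \emph{single request} names a player $j$, returns $Y_j(\sigma)$ and has cost $\frac1n$. A \emph{P-sample request} returns the vector $Y(\sigma)$ and has cost $1$.
\end{definition}

When all players are honest, the protocols of~\cite{ckx} and our warmup implement such rules. So does Algorithm~\ref{alg:main} if the degree bound on the polynomials $f_j$ is raised to $nm$, which makes the tickets fully independent. This change lengthens the messages, but leaves the security proof and the cost bound intact.

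\begin{theorem}[Reward-Based Rules]\label{thm:lb1}
Assume~\eqref{eq:range} and $\Gamma\ge16$. Suppose that a reward-based rule guarantees $\Pr[x_i\ge(1-\epsilon)\phi_i]\ge1-\delta$ for every player of every monotone game with max-to-mean ratio at most $\Gamma$. Then its worst-case cost on these games is $\Omega(\frac\Lambda{\epsilon^2}\ln\frac1\delta)$.
\end{theorem}

\begin{proof}
Let the worst-case cost be $Q/n$, and truncate the rule so that it obeys this bound on all sequences of answers. We may assume $Q\le n^3/\epsilon^2$, since otherwise the claim holds.

\head{Game Definition.} Put $s=\lceil2n/\Lambda\rceil$, $p=s/n$ and $\Delta=20\epsilon\le\frac12$. Then $p\le\min\{\frac14,\frac3\Lambda\}$. For $r\in[s]$, let $h_r=\lceil n/4\rceil+2(r-1)$, which lies in $[n/4,3n/4]$. Give every set $S$ whose size is one of the $h_r$ a bit $b(S)$, and define
\[
v=\frac1s\sum_{r=1}^sv_r,\qquad
v_r(S)=\begin{cases}0,&|S|<h_r,\\ b(S),&|S|=h_r,\\ 1,&|S|>h_r.\end{cases}
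\]
This game is monotone for every choice of bits. In any permutation, $v_r$ rewards the player in position $h_r$ if the prefix of that length has bit $1$, and otherwise the player in position $h_r+1$. Hence exactly $s$ players receive $\frac1s$, and the others receive nothing.

The bits are drawn independently. In \emph{scenario $0$} they are fair. In \emph{scenario $i$}, for a player $i$, the bit $b(S)$ equals $1$ with probability $\frac{1+\Delta}2$ if $i\in S$, and $\frac{1-\Delta}2$ otherwise.

Over the random bits and a uniform permutation, each player is rewarded with probability $p$ in scenario $0$. In scenario $i$, player $i$ is rewarded with probability $p(1+\Delta)$. By symmetry, each other player is then rewarded with probability $p(1-\frac\Delta{n-1})$. The corresponding values of $\E[n\phi_j]$ are $1$, $1+\Delta$ and $1-\frac\Delta{n-1}$.

\head{Shapley Values and Max-to-Mean Ratio.} Let $M=2^{n/2}$. For large $n$, at least $M$ sets of size $h_r$ contain a given player $j$, and at least $M$ do not. Let $b_r^+$ and $b_r^-$ be the averages of $b$ over these two families. Then $n\phi_j=\frac1s\sum_r(b_r^++1-b_r^-)$, which has variance at most $1/M$.

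By Chebyshev's inequality, all $n\phi_j$ are within $\epsilon$ of their means, except with probability $n/(M\epsilon^2)\le\delta/2$. In that case every $\phi_j$ is at least $\frac1{2n}$, so the max-to-mean ratio is at most $2n/s\le\Gamma$ and the rule's guarantee applies.

\head{Independent Answers.} Let $\mathbf P_0$ and $\mathbf P_i$ describe the rule's execution in the respective scenarios when all bits are redrawn for each request. An execution consults at most $Q$ bits. It makes at most $Q$ requests, and each consults any specified bit with probability at most $1/M$. Thus some bit is consulted twice with probability at most $Q^2/M\le n^62^{-3n/10}\le\delta/2$. Until this happens, redrawing makes no difference. It follows that
\[
\mathbf P_0\Big[x_j<\frac{1-2\epsilon}n\Big]\le2\delta\quad\text{and}\quad\mathbf P_j[\mathcal E_j]\le2\delta\qquad\text{for all players }j.
\]
By Lemma~\ref{lem:over}, at least $n/2$ players $i$ have $\mathbf P_0[\mathcal E_i]\ge\frac12$. Fix one of them that is named in at most $2Q/n$ single requests in expectation under $\mathbf P_0$.

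\head{Change of Measure.} The Kullback--Leibler divergence between Bernoulli distributions satisfies $\mathrm{kl}(a\|c)\le\frac{(a-c)^2}{c(1-c)}$. Hence a single request for $i$ contributes at most $2p\Delta^2$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)$, and a single request for another player contributes at most $2p\Delta^2/n$.

A P-sample request reveals the set of $s$ rewarded players. In both scenarios, this set is uniform once we know whether it contains $i$. Such a request therefore also contributes at most $2p\Delta^2$, and it uses $n$ of the $Q$ evaluations. By the chain rule,
\[
\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le2p\Delta^2\Big(\frac{2Q}n+\frac Qn\Big)\le\frac{18\Delta^2}\Lambda\cdot\frac Qn.
\]
On the other hand, data processing for the event $\mathcal E_i$ and the inequality $\mathrm{kl}(a\|c)\ge a\ln\frac1c-\ln2$ give $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\ge\frac12\ln\frac1{8\delta}$. Therefore $\frac Qn\ge\frac\Lambda{36\Delta^2}\ln\frac1{8\delta}$, which proves the claim because $\delta\le\frac1{40}$.
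\end{proof}

\begin{remark}
The restriction to reward-based rules matters. In the games above, an algorithm that chooses its oracle calls freely can locate all nonzero rewards of a permutation with $O(s\log n)$ calls, by binary search.
\end{remark}

\subsection{A Per-Player Lower Bound for Arbitrary Protocols}

\begin{theorem}[Arbitrary Protocols]\label{thm:lb2}
Assume~\eqref{eq:range}. Consider a protocol, with any number of rounds, that is $(\epsilon,\delta)$-maximin secure against unlimited violations for all monotone $\{0,1\}$-valued games. Suppose that any one honest player and the evaluator together always make at most $Q$ oracle calls. Then $Q=\Omega\big(\frac{n\ln(1/\delta)}{\epsilon\ln(n/\epsilon)}\big)$.
\end{theorem}

\begin{proof}
Let $h=\lfloor n/2\rfloor$, and let $v_0(S)=1$ exactly when $|S|>h$. All Shapley values of $v_0$ equal $\frac1n$. By Lemma~\ref{lem:over}, some player $i$ has $\Pr[\mathcal E_i]\ge\frac12$ in the all-honest execution on $v_0$.

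\head{Game Definition.} Let $d=\lceil2\log_2(n/\epsilon)\rceil$, which is less than $h$ by~\eqref{eq:range}. Put
\[
\theta_a=\binom ad\Big/\binom{n-1}d,\qquad
\theta=\theta_{h-1}\le2^{-d}\le\frac{\epsilon^2}{n^2},\qquad
\gamma=\frac1n\sum_{a<h}\theta_a=\frac{h\theta}{n(d+1)}.
\]
Let $J=\lceil76\epsilon/(n\gamma)\rceil$. Then $J\ge76n\ge8\ln\frac1\delta$. Also $J\theta=O(\epsilon d/n)$, so $J\theta\le1$ for large $n$.

Draw independent uniform $d$-subsets $T_1,\dots,T_J$ of $\all\setminus\{i\}$. Let $v(S)=1$ if $|S|>h$ or if $S\supseteq T_r\cup\{i\}$ for some $r$, and let $v(S)=0$ otherwise.

\head{Shapley Value of Player $i$.} In $v$, we have $\phi_i=\frac1n+H$, where $H$ is the probability that $P_i(\sigma)$ has size less than $h$ and contains some $T_r$. Since $J\theta_a\le1$ for $a<h$,
\[
\E[H]=\frac1n\sum_{a<h}\big(1-(1-\theta_a)^J\big)\ge\frac{J\gamma}2.
\]
The quantity $H$ is the measure of a union of $J$ events of measure $\gamma$ each, so changing one $T_r$ changes it by at most $\gamma$. McDiarmid's inequality gives $H\ge J\gamma/4\ge19\epsilon/n$, except with probability $e^{-J/8}\le\delta$. If $i$ is honest in the random game $v$, security therefore requires $\Pr[\mathcal E_i]\le2\delta$.

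\head{Adversarial Strategy.} All players other than $i$ follow the protocol as if the game were $v_0$. Fix everybody's coins, and consider the at most $Q$ sets queried by $i$ and the evaluator in the all-honest execution on $v_0$. If $v$ agrees with $v_0$ on these sets, the attacked execution on $v$ has the same output.

A disagreement at $S$ requires $|S|\le h$ and $S\supseteq T_r\cup\{i\}$ for some $r$. For fixed $S$ and $r$, this has probability at most $\theta$. If $Q\theta>\frac12$, then $Q>\frac{n^2}{2\epsilon^2}$ and we are done. Otherwise,
\[
2\delta\ge\Pr[\mathcal E_i]\ge\tfrac12(1-Q\theta)^J\ge\tfrac12e^{-2QJ\theta}.
\]
Hence $Q\ge\frac1{2J\theta}\ln\frac1{4\delta}=\Omega\big(\frac n{\epsilon d}\ln\frac1\delta\big)$.
\end{proof}

\section{Conclusion}

For monotone games, high probability maximin security does not require a violation budget. With ideal commitments, three rounds and cost $O(\frac{\min\{\Gamma,n\}}{\epsilon^2}\ln\frac2\delta)$ suffice. In the range of Theorem~\ref{thm:lb1}, reward-based rules need this much even when randomness is trusted.

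Two gaps remain. The per-player bounds of Corollary~\ref{cor:local} and Theorem~\ref{thm:lb2} differ by a factor $O(\frac1\epsilon\ln\frac n\epsilon)$. Also, in our protocol without commitments every player estimates the whole Shapley vector, and we do not know whether the total cost of Theorem~\ref{thm:main} can be achieved without cryptography.

\end{document}
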